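\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\fc}{{\triangledown}}
\newcommand{\ns}{{\triangleright}}
\newcommand{\invfc}{{\vartriangle}}
\newcommand{\invns}{{\triangleleft}}
\newcommand{\dual}[1]{\overline{#1}}
\newcommand{\md}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\nav}{\mathit{nav}}

\title{A Short Proof of Exponential-Time Decidability\\ for a Tree Logic with Graded Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'arcenas, Genev\`es, Laya\"ida and Schmitt introduced a logic of finite trees that counts the nodes reached along forward and backward regular paths. Its formulas are cycle-free, and its counting operators occur neither under fixpoints nor under one another. We give a short, self-contained proof of their main result: satisfiability is decidable in time $2^{O(n)}$, where $n$ is the size of the formula, even with constants in binary. One uniqueness lemma handles both fixpoints and paths, and counting then reduces to addition. We also obtain the bound in terms of the Lean size when the constants are bounded. Under the Exponential Time Hypothesis, that form of the bound does not extend to unbounded constants.
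\end{abstract}

\section{Introduction}

Queries and schemas for XML often limit how many nodes of some kind a region of a document may contain. For instance, the XPath expression
\begin{verbatim}
  self::chapter[count(descendant::figure) > 1000]
\end{verbatim}
asks for a chapter with many figures, at whatever depth. The property is regular, but a tree grammar for it needs a non-terminal for each intermediate count. Expanding the constants before running an exponential decision procedure therefore costs two exponentials.

B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS10a} proposed a logic in which such constraints are primitive, and stated that one exponential suffices. Their algorithm stores whole trees and checks the counts on finished candidates. Its completeness rests on a bound on the repetitions of a node along a branch. This bound is obtained by cutting a smallest model and following every counting path across the cut. The argument also imports results from \cite{GLS07}, and the running time is justified by a sketch.

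The proof given here uses no surgery on models. It rests on three observations.
\begin{enumerate}
\item Each counting operator is consulted at only one node. Once that node is marked, the constraint concerns the size of one fixed set of nodes.
\item Membership in this set, like the truth of a fixpoint formula, obeys equations between neighboring nodes. These equations have only one solution.
\item The sizes of the sets can be added up from the leaves to the root, and cut off just above the constants.
\end{enumerate}
Each of these ideas has precedents, chiefly in \cite{GLS07} and in the work of B\'arcenas and Lavalle \cite{BL14}. The contribution is a direct and complete argument built from them. Its only outside tools are the conversion of regular expressions to automata and the existence of least fixpoints of monotone maps.

\paragraph{Contribution and Outline}
Section~\ref{sec:logic} recalls the logic with its original restrictions: cycle-freeness, and no counting under fixpoints or under counting. Section~\ref{sec:algo} proves the bound $2^{O(n)}$ in the formula size (Theorem~\ref{thm:main}).

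That proof does not depend on the two complements that follow it. The first concerns the phrasing of \cite[Theorem~3.11]{BGLS10a}, which uses the size of the \emph{Lean}, a parameter that ignores the constants. Section~\ref{sec:lean} proves this version for bounded constants, up to a polynomial factor in $n$. It also shows that the version for unbounded constants would contradict the Exponential Time Hypothesis. The second complement, in Section~\ref{sec:xml}, treats counting over children inside recursion. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Counting Tree Logic}\label{sec:logic}

\subsection{Trees}

Ordered trees are represented in binary form. The set of \emph{modalities} is $M=\{\fc,\ns,\invfc,\invns\}$. Here $\fc$ leads to the first child, $\ns$ leads to the next sibling, and $\invfc$ and $\invns$ are their respective converses. The converse of $m$ is written $\dual m$.

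A \emph{tree} is a finite, nonempty, prefix-closed set $N\subseteq\{\fc,\ns\}^*$ of nodes, each labeled by exactly one of infinitely many \emph{propositions}. For a node $v$ and a word $w\in M^*$, we write $v\cdot w$ for the node reached from $v$ by following $w$. It is undefined if some move is impossible.

\subsection{Trails}

A \emph{trail} $\alpha$ is a regular expression built from modalities by concatenation $(\alpha,\beta)$, union $(\alpha|\beta)$ and star. We write $w\in\alpha$ when $w$ belongs to its language. The trails of \cite{BGLS10a} are concatenations of star-free expressions and of stars of such expressions. We use this special shape only in Section~\ref{sec:lean}.

\subsection{Syntax and Semantics of Logical Formulas}

Formulas $\phi$ and counting-free formulas $\psi$ are given by
\begin{align*}
\psi &::= \top \mid \neg\top \mid p \mid \neg p \mid x \mid \psi\vee\psi \mid \psi\wedge\psi \mid \md m\psi \mid \neg\md m\top \mid \mu x.\psi,\\
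\phi &::= \psi \mid \phi\vee\phi \mid \phi\wedge\phi \mid \md m\phi \mid \md\alpha_{\le k}\psi \mid \md\alpha_{>k}\psi .
\end{align*}
The \emph{size} of a formula is its number of symbols, trails included, with each constant $k\in\mathbb N$ written in binary.

In a given tree, a closed formula $\phi$ denotes a set of nodes $\sem\phi$. Propositions and connectives have their usual meaning, and $\mu$ is the least fixpoint. The \emph{modal formula} $\md m\phi$ holds at $v$ if $v\cdot m$ exists and satisfies $\phi$. For $\#\in\{\le,>\}$, the \emph{counting formula} $\md\alpha_{\#k}\psi$ holds at $v$ if
\[
\bigl|\{v\cdot w : w\in\alpha\}\cap\sem\psi\bigr| \mathrel{\#} k .
\]
A closed formula is \emph{satisfiable} if it holds at some node of some tree.

The comparison $=k$ is expressed with the other two. The trail $(\invfc|\invns)^*,(\fc|\ns)^*$ reaches every node, so global counts and nominals need no separate treatment.

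\subsection{Restriction over Formulas}

A closed counting-free formula \emph{steps} to each of its immediate subformulas, except that $\mu x.\psi$ steps to its unfolding $\psi\{\mu x.\psi/x\}$. The step from $\md m\psi$ to $\psi$ \emph{reads} the letter $m$. All other steps are \emph{silent}. A \emph{turn} in a word is a factor $m\dual m$.

A closed formula $\phi$ is \emph{cycle-free} if
\begin{itemize}
\item its variables are \emph{guarded}: some $\md m$ separates each occurrence of a variable from its binder; and
\item the number of turns is bounded, both in the words of its trails and in the words read by sequences of steps from its closed counting-free subformulas.
\end{itemize}
This is the restriction that \cite{BGLS10a} takes from \cite{GLS07}. It is spelled out in \cite[Section~2.5]{BGLS10b}, where turns are called modality cycles. In particular, a trail qualifies when no star encloses both a modality and its converse. All input formulas are closed and cycle-free.

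\section{Satisfiability Algorithm}\label{sec:algo}

\subsection{Overview}

We first replace the counting formulas by conditions on the sizes of a few sets (Lemma~\ref{lem:marks}). We then show that a guess of the formulas true at each node is correct as soon as neighboring guesses agree (Lemma~\ref{lem:truth}). A bottom-up search thus needs to remember only two things about a subtree: the guess at its root and a vector of counts.

\subsection{Preliminaries}

\paragraph{Marks}
Fix a formula $\phi$ of size $n$. List its occurrences of counting formulas as $\chi_i=\md{\alpha_i}_{\#_ik_i}\psi_i$, for $1\le i\le r$. Let $\phi_0$ be $\phi$ with each $\chi_i$ replaced by a new symbol $s_i$, called a \emph{mark}. A \emph{marked tree} is a tree together with arbitrary sets of nodes $\sem{s_1},\dots,\sem{s_r}$.

For each $i$, take a nondeterministic word automaton $A_i$ for $\alpha_i$, without $\epsilon$-transitions, in which every state lies on an accepting run. The usual position automaton \cite{Glu61} will do. It is built in polynomial time and has one state per letter occurrence of $\alpha_i$, plus one.

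We take the state sets disjoint and use the states as formulas. A state $q$ of $A_i$ denotes
\[
\sem q=\{v\cdot w : v\in\sem{s_i},\ w\text{ leads in $A_i$ from an initial state to }q\}.
\]
Considering the last letter of $w$, if there is one, gives
\begin{equation}\label{eq:state}
q\;\equiv\; s_i\vee\bigvee_{q'\xrightarrow{\,m\,}q}\md{\dual m}q',
\qquad\text{with $s_i$ omitted if $q$ is not initial.}
\end{equation}
Let $\theta_i=\psi_i\wedge\bigvee\{q : q\text{ is final in }A_i\}$. This formula denotes the nodes that satisfy $\psi_i$ and are reached from $\sem{s_i}$ along $\alpha_i$.

For example, let $\phi=a\wedge\md\fc\md{(\fc|\ns)^*}_{>1000}\,b$. Then $\phi_0=a\wedge\md\fc s_1$. A one-state automaton gives $q\equiv s_1\vee\md\invfc q\vee\md\invns q$ and $\theta_1=b\wedge q$.

We write $\|g\|$ for the number of nodes in $\sem g$.

\begin{lemma}\label{lem:marks}
The formula $\phi$ is satisfiable if and only if some marked tree satisfies
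\begin{equation}\label{eq:accept}
\|\phi_0\|\ge1
\quad\text{and, for all $i$,}\quad
\|s_i\|=0\ \text{ or }\ \bigl(\|s_i\|=1\text{ and }\|\theta_i\|\mathrel{\#_i}k_i\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The condition on $i$ says exactly that $\|s_i\|\le1$ and $\sem{s_i}\subseteq\sem{\chi_i}$. Only the monotone operators $\vee$, $\wedge$ and $\md m$ occur above $\chi_i$ in $\phi$. Hence \eqref{eq:accept} implies $\emptyset\ne\sem{\phi_0}\subseteq\sem\phi$.

Conversely, let $\phi$ hold at $v$. Let $w_i$ be the word of modalities met on the way down to $\chi_i$ in $\phi$. Evaluating $\phi$ at $v$ consults $\chi_i$ only at $v\cdot w_i$. Put the mark $s_i$ on that node if it exists and satisfies $\chi_i$, and on no other node. Then $\phi_0$ holds at $v$, and \eqref{eq:accept} follows.
\end{proof}

\paragraph{The closure}
We extend steps to formulas containing marks and states. A mark has no step, and a state steps silently to each disjunct in \eqref{eq:state}. Let $C$ be the set of formulas reachable in zero or more steps from $\top$, $\phi_0$ and the $\theta_i$.

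\begin{lemma}\label{lem:cycle}
If a cycle of steps in $C$ reads the word $w$, then no node $u$ of any tree satisfies $u\cdot w=u$. In particular, no cycle is silent.
\end{lemma}

\begin{proof}
The cycle contains a fixpoint formula or a state, since all other formulas step to proper subformulas. In both cases we show that $w$ is nonempty and has no turn.

Suppose that it contains a fixpoint formula. No mark or state occurs under $\mu$, so the cycle is reachable from a closed counting-free subformula of $\phi$. Measure a formula by its number of symbols, counting each outermost modal subformula as one symbol. Variables remain guarded under steps, so every silent step of the cycle lowers this measure. Thus $w$ is nonempty. If $w$ had a turn, going around the cycle repeatedly would read unboundedly many turns.

Suppose that it contains a state of $A_i$. By \eqref{eq:state}, it follows a loop of $A_i$ backwards. This loop reads some $m_1\cdots m_j$ with $j\ge1$, and $w=\dual{m_j}\cdots\dual{m_1}$. If $w$ had a turn, so would the loop. Repeating the loop within an accepting run would give words of $\alpha_i$ with unboundedly many turns.

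Finally, every nonempty walk in a tree from $u$ back to $u$ has a turn: at a node of the walk farthest from $u$, it arrives and leaves by the same edge.
\end{proof}

\paragraph{Types}
Call the propositions and marks in $C$ \emph{atoms}. Call a member of $C$ \emph{Boolean} if it is neither an atom nor a modal formula. At every node, the truth value of a Boolean member is a fixed function of the values of the formulas it steps to. This function is the constant true for $\top$, the evident connective for $\neg$, $\vee$ and $\wedge$, the identity for a fixpoint, and disjunction for a state.

A \emph{type} is a set $t\subseteq C$ that contains at most one proposition and obeys these Boolean rules, membership being read as truth. Every type contains $\top$, so we may use $\emptyset$ to stand for a missing node. For $t,t'\subseteq C$, define
\[
R_m(t,t')\quad\text{iff}\quad\text{for all }\md m g\in C,\ \ \md m g\in t\Leftrightarrow g\in t'.
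\]
An assignment $\lambda$ of types to the nodes of a tree is \emph{consistent} if $R_m(\lambda(v),\lambda(v\cdot m))$ holds for all $v$ and $m$. Here $\lambda(v\cdot m)=\emptyset$ when $v\cdot m$ is undefined.

In a marked tree, the \emph{true types} $\lambda^\star(v)=\{g\in C : v\in\sem g\}$ form a consistent assignment, directly by the semantics. The converse is the heart of the proof.

\begin{lemma}\label{lem:truth}
In a marked tree, a consistent assignment $\lambda$ that agrees with $\lambda^\star$ on atoms is equal to $\lambda^\star$.
\end{lemma}

\begin{proof}
Call $(v,g)$ an \emph{error} if $g$ belongs to exactly one of $\lambda(v)$ and $\lambda^\star(v)$. In an error, $g$ is not an atom. If $g$ is Boolean, both types obey its rule, so $g$ steps silently to some $h$ such that $(v,h)$ is an error. If $g=\md m h$, both assignments are consistent, so $v\cdot m$ exists and $(v\cdot m,h)$ is an error.

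Thus every error leads to another. The tree is finite, and so is $C$ (Section~\ref{sec:term}). If there is an error, some error $(u,g)$ therefore leads back to itself. This gives a cycle of steps reading a word $w$ with $u\cdot w=u$, contrary to Lemma~\ref{lem:cycle}.
\end{proof}

\subsection{The Algorithm}

We count the formulas in the list $(\phi_0,s_1,\dots,s_r,\theta_1,\dots,\theta_r)$, up to the caps
\[
K=(1,\ 2,\dots,2,\ k_1+1,\dots,k_r+1).
\]
A vector of counts is \emph{accepting} if it satisfies \eqref{eq:accept}. A vector $c$ is accepting if and only if $\min(K,c)$ is, the minimum being taken coordinatewise. For a type $t$, let $e_t$ be the $0/1$ vector recording which formulas of the list belong to $t$.

Let $t$ be a type, and let each of $t_1,t_2$ be a type or $\emptyset$. The triple $(t,t_1,t_2)$ \emph{fits} if
\begin{itemize}
\item $R_\fc(t,t_1)$ and $R_\ns(t,t_2)$;
\item if $t_1\neq\emptyset$, then $R_\invfc(t_1,t)$ and $R_\invns(t_1,\emptyset)$;
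\item if $t_2\neq\emptyset$, then $R_\invns(t_2,t)$ and $R_\invfc(t_2,\emptyset)$.
\end{itemize}
The algorithm is the following.
\begin{enumerate}
\item Start with $W=\{(\emptyset,\mathbf 0)\}$.
\item For all $(t_1,c_1),(t_2,c_2)\in W$ and all types $t$ such that $(t,t_1,t_2)$ fits, add $\bigl(t,\min(K,e_t+c_1+c_2)\bigr)$ to $W$. Repeat until $W$ is unchanged.
\item Accept if and only if some $(t,c)\in W$ has $c$ accepting, $R_\invfc(t,\emptyset)$ and $R_\invns(t,\emptyset)$.
\end{enumerate}

A \emph{fragment} is a binary tree of types that meets all the consistency conditions, except possibly those for $\invfc$ and $\invns$ at its root. Its \emph{summary} is the pair formed by its root type and $\min(K,\sum_v e_{\lambda(v)})$. We also admit the empty fragment, with summary $(\emptyset,\mathbf 0)$.

\begin{lemma}\label{lem:summary}
The final set $W$ is the set of summaries of fragments.
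\end{lemma}

\begin{proof}
Consider a tree of types with root type $t$ and subtrees $F_1,F_2$, whose root types are $t_1,t_2$. It is a fragment exactly when $F_1$ and $F_2$ are fragments and $(t,t_1,t_2)$ fits. Its summary is then the pair that step~2 computes from theirs, because capping the terms of a sum does not change the capped sum. One inclusion follows by induction on the order of insertion into $W$, and the other by induction on height.
\end{proof}

\subsection{Termination}\label{sec:term}

Define the closed form of a subformula occurrence in $\phi_0$ or $\psi_i$ from the outside in, by replacing each free variable with the closed form of its binder. The set of closed forms is stable under steps, since the closed form of $\mu x.\psi$ unfolds to that of $\psi$. The rest of $C$ consists of $\top$, the states, at most four formulas $\md m q$ per state, and the $\theta_i$ with their disjunctions.

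With position automata, $C$ therefore has $O(n)$ members. It is computed in polynomial time if binders are shared rather than copied. There are finitely many possible summaries and $W$ only grows, so the algorithm stops.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If the algorithm accepts, then $\phi$ is satisfiable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:summary}, the pair found in step~3 is the summary of a fragment. This fragment is nonempty because $\mathbf 0$ is not accepting, and step~3 supplies its two missing consistency conditions. Label and mark each node according to the atoms in its type, using a proposition absent from $\phi$ if the type contains none. By Lemma~\ref{lem:truth}, the types of the fragment are the true types of this marked tree. Its counts are thus the true counts, so \eqref{eq:accept} holds and Lemma~\ref{lem:marks} applies.
\end{proof}

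\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
If $\phi$ is satisfiable, then the algorithm accepts.
\end{theorem}

\begin{proof}
Take a marked tree given by Lemma~\ref{lem:marks}. Its true types form a fragment, whose summary lies in $W$ by Lemma~\ref{lem:summary} and passes step~3.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
Satisfiability of closed cycle-free formulas of the logic of Section~\ref{sec:logic} is decidable in time $2^{O(n)}$, where $n$ is the size of the formula with constants in binary.
\end{theorem}

\begin{proof}
The algorithm is correct by Theorems~\ref{thm:sound} and~\ref{thm:complete}. Let $b$ be the number of atoms and modal formulas in $C$. Since no cycle is silent, a type is determined by its atoms and modal formulas, and is computed from them in polynomial time. The number of possible summaries is therefore at most
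\[
D=1+2^{b}\cdot2\cdot3^r\prod_{i=1}^r(k_i+2).
\]
Step~2 runs at most $D$ times and examines at most $D^3$ triples each time. As $r\le b$, the total time is
\begin{equation}\label{eq:time}
n^{O(1)}\,2^{O(b)}\prod_{i=1}^r(k_i+2)^4 .
\end{equation}
We have $b\le|C|=O(n)$. A constant $k$ with $d\ge1$ binary digits satisfies $k+2\le4^d$, so $\prod_i(k_i+2)\le4^n$. Hence \eqref{eq:time} is $2^{O(n)}$.
\end{proof}

\subsection{The Lean Size}\label{sec:lean}

In this subsection, trails have the shape used in \cite{BGLS10a}. That paper tags each occurrence $\chi_i$ with a fresh proposition $c_i$. It lets $\chi_i$ step to $\nav(\alpha_i,\tau_i)$, where $\tau_i$ is $\psi_i\wedge c_i$ for $>$, and is the negation normal form of $(\psi_i\wedge c_i)\vee(\neg\psi_i\wedge\neg c_i)$ for $\le$. The function $\nav$ is defined by
\begin{align*}
\nav(m,\eta)&=\md m\eta, &
\nav((\alpha,\beta),\eta)&=\nav(\alpha,\nav(\beta,\eta)),\\
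\nav(\alpha^*,\eta)&=\mu x.\,\eta\vee\nav(\alpha,x), &
\nav(\alpha|\beta,\eta)&=\nav(\alpha,\eta)\vee\nav(\beta,\eta).
\end{align*}
The \emph{Lean} consists of the modal formulas reachable from $\phi$, the four formulas $\md m\top$, the $c_i$, the propositions of $\phi$, and one extra proposition. Its size $\ell$ does not depend on the values $k_i$.

\begin{corollary}\label{cor:lean}
For these formulas, satisfiability is decidable in time $n^{O(1)}2^{O(\ell)}\prod_i(k_i+2)^4$. This is $n^{O(1)}2^{O(\ell)}$ when the constants are bounded.
\end{corollary}

\begin{proof}
By \eqref{eq:time}, it suffices to choose the $A_i$ so that $b=O(\ell)$. Let $L(\eta)$ be the set of words read by sequences of steps from $\eta$ that stop on first reaching $\tau_i$. By induction on $\alpha$, the language $L(\nav(\alpha,\eta))$ is the concatenation $\alpha L(\eta)$. For a star $\alpha^*$, this uses the fact that $X=L(\eta)\cup\alpha X$ has the unique solution $\alpha^*L(\eta)$ when the empty word is not in $\alpha$.

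Take as states of $A_i$ the formula $\tau_i$, which is final, and the modal formulas on such sequences from $\nav(\alpha_i,\tau_i)$. The initial states are those reached silently from $\nav(\alpha_i,\tau_i)$. A state $\md m\eta$ has an $m$-transition to each state reached silently from $\eta$. This automaton accepts $\alpha_i$, and it is built in polynomial time by sharing subformulas.

The modal states of $A_i$ are members of the Lean that contain $c_i$ and no other tag. So the automata have $O(\ell)$ states in total, and they contribute $O(\ell)$ modal formulas to $C$. The other modal formulas of $C$ inject into the Lean by putting back the tagged $\chi_i$ for $s_i$. There are at most $\ell$ atoms.
\end{proof}

The product over the constants cannot be replaced by a polynomial in the largest one, unless the Exponential Time Hypothesis (ETH) fails. We use the following result of Knop, Pilipczuk and Wrochna \cite[Theorem~1]{KPW18}. Under ETH, no algorithm decides in time $2^{o(d\log d)}$ whether $Bz=y$ has a solution $z\in\mathbb N^e$, given $B\in\{0,1\}^{d\times e}$ and $y\in\mathbb N^d$ with $e$ and all $y_i$ in $O(d\log d)$.

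\begin{proposition}
Under ETH, satisfiability is not decidable in time $2^{O(\ell)}(n+\max_ik_i)^{O(1)}$.
\end{proposition}

\begin{proof}
Given $B$ and $y$, let $h=\lceil\log_2e\rceil+1$. For $1\le j\le e$, let $\delta_j$ be the conjunction, over $1\le a\le h$, of $\md\fc^ap$ or $\md\fc^a\neg p$ according to the $a$th bit of $j$. The $\delta_j$ are mutually exclusive. Any one of them can be made true at a node by hanging a chain of $h$ nodes below it. With an empty disjunction read as $\neg\top$, put
\[
\phi=\bigwedge_{i=1}^d\ \md{\ns^*,\ns}_{=y_i}\bigvee_{j:\,B_{ij}=1}\delta_j .
\]
If $z_j$ is the number of later siblings of $v$ that satisfy $\delta_j$, then $\phi$ holds at $v$ exactly when $Bz=y$. Every $z\in\mathbb N^e$ arises in this way, so $\phi$ is satisfiable exactly when the system has a solution.

There are at most $2d$ counting formulas. Each contributes a tag and two modal formulas for its trail to the Lean. The $\delta_j$ and their negations contribute $O(h)$ members altogether. So $\ell=O(d)$, while $n$ and the constants are polynomial in $d$. The assumed algorithm would solve the system in time $2^{O(d)}$.
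\end{proof}

\section{Application to XML Trees}\label{sec:xml}

A recursive schema may bound the number of children of every element of some kind. This calls for formulas $\md\fc\md{\ns^*}_{\#k}\psi$ under fixpoints or under other counting formulas. In \cite[Corollary~3.13]{BGLS10a} these are expanded, which gives time $2^{O(nk^l)}$ for largest constant $k$ and nesting depth $l$. The proof above avoids this cost.

Extend the grammar of $\psi$ with $\md{\ns^*}_{>k}\psi$ and, for closed $\psi$, with $\md{\ns^*}_{\le k}\psi$. We treat the latter as the negation of the former. Write $\gamma_j=\md{\ns^*}_{>j}\psi$. Let each closed $\gamma_j$ have a single silent step, to the right-hand side of
\[
\gamma_0\equiv\md\ns\gamma_0\vee\psi,
\qquad
\gamma_j\equiv\md\ns\gamma_j\vee(\psi\wedge\md\ns\gamma_{j-1})\quad(j\ge1).
\]
Cycle-freeness is defined as before, for the enlarged class of formulas $\psi$ and with these additional steps.

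\begin{corollary}
Satisfiability of closed cycle-free formulas of this extended logic is decidable in time $2^{O(n)}$, with constants in binary.
\end{corollary}

\begin{proof}
The new subformulas receive no marks. We treat $\gamma_j$ as we treated a fixpoint formula: it is Boolean, with the identity as its rule. In the measure of Lemma~\ref{lem:cycle}, its operator counts as five symbols, so its step lowers the measure. The correctness proof is otherwise unchanged.

An occurrence with constant $k$ adds $O(k+1)$ members to $C$, so $|C|\le2^{O(n)}$. Its new modal formulas are $\md\ns\gamma_0,\dots,\md\ns\gamma_k$. A true type contains an initial segment of this list, and we let the algorithm use only types with this property. Soundness is unaffected, and completeness uses only true types. Each occurrence then multiplies the bound on the number of types by at most $k+2$. There are thus still $2^{O(n)}$ summaries, and each test takes time $2^{O(n)}$.
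\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Fixpoints over trees}
Types, their compatibility along edges and bottom-up saturation are used for the counting-free logic in \cite{GLS07,GLSG15}, and \cite{JGL} translates that logic into tree automata. Lemma~\ref{lem:truth} is a form of the result of \cite{GLS07} that least and greatest fixpoints coincide for cycle-free formulas on finite trees. Its proof is the reason why a non-circular attribute grammar determines its attribute values \cite{Knu68}. Two-way alternating automata \cite{Var98,CDLV10} do not need cycle-freeness, but their usual emptiness tests have a superlinear exponent.

\paragraph{Counting over graphs}
Over graphs, the $\mu$-calculus with converse, nominals and graded modalities is undecidable \cite{BLMV06}. The proof above depends on finite ordered trees throughout: moves are deterministic, closed walks must turn, and sibling subtrees are disjoint.

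\paragraph{Counting over trees}
The logic and the theorem are due to \cite{BGLS10a}, revised as \cite{BGLS10b}. Later exponential-time procedures for counting logics on trees appear in \cite{BGLS11}, for counting over children, and in \cite{BL14,Bar15}, for counting over larger regions.

The closest work is that of B\'arcenas and Lavalle \cite{BL14}. They decide a logic with global counting and binary constants in exponential time, by a tableau that carries counters. They translate counting XPath queries into it by naming the origin with a nominal and navigating back to it, a device already present in \cite[Section~4.1]{BGLS10a}. We take both the counters and the marked origin from these papers.

The logic of \cite{BL14} also lets global counts be nested, which we do not consider, and its counting formulas remain subformulas whose truth the tableau must justify. Here Lemma~\ref{lem:marks} moves all counting out of the formula before the search starts. The counts are tested only at the root and play no part in the fixpoint argument. Since Lemma~\ref{lem:truth} gives exact truth values, upper and lower bounds are treated alike, and closure under negation is never needed.

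\section{Conclusion}\label{sec:conclusion}

For cycle-free formulas whose counting operators lie outside fixpoints and outside one another, satisfiability over finite trees reduces to a search among $2^{O(n)}$ pairs, each made of a type and a vector of capped counts. The proof needs no finite unfolding lemma, smallest model or bound on repetitions along a branch. Cycle-freeness is used once, to show that an error in a consistent guess cannot lead back to itself.

\end{document}
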